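# Regulating Clients' Noise Adding in Every Equilibrium without Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), a server that cannot inspect clients' data cannot tell whether an upload carries the agreed privacy noise, more noise, or no data at all. Existing pricing schemes make the desired behavior one equilibrium, but generally leave others in which little is learned. We show that a single client's interest in the trained model can replace verification. We convert any multi-round private learning protocol into an exactly budget-balanced mechanism that uses no ground truth, no honest client and no prior on the data. Clients may deviate arbitrarily and have private types. If the loss identifies the data distribution, as cross-entropy does for a flexible model class, then every equilibrium reproduces the protocol up to an arbitrarily small error. The price of anarchy (PoA) can therefore be brought arbitrarily close to one, measured against the best protocol with verified clients. For other losses, the mechanism preserves worst-case guarantees under client-level privacy. For one aggregation round, a simpler mechanism finds the socially optimal noise without knowing the privacy costs. We also prove that neither the client's interest nor the condition on the loss can be dropped.

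## I. Introduction

Federated learning trains a model on data that stays with its owners [2]. Since uploaded parameters can reveal that data [3], clients perturb them before sending. Each client keeps the privacy benefit of his noise and shares its damage with everyone, so selfish clients add too much.

Hong and Duan [1] asked whether prices can correct this when the server cannot verify the noise. They charge each client for the squared distance between his upload and the average, and study clients who choose a Gaussian variance and a type report. A real client can also shrink his update, echo the broadcast model, or fabricate data. The penalty even vanishes if everyone uploads the same constant. This leaves the main question open: can prices control *every* equilibrium when clients may send *anything*?

Related mechanisms face the same difficulty. Dorner et al. [4] make honesty an equilibrium with a similar penalty, and note that dishonest equilibria remain. Exactly or approximately truthful equilibria are also known for heterogeneous FL [5], private surveys [6] and general data sharing [7]. Witt et al. [8] remove a residual relabeling by assuming an honest majority. Bassily et al. [9] obtain near-efficient coalitions when the designer can impose the noise level. The obstacle is basic: if agents care only about payments and costs, an uninformative equilibrium always exists [10], [11].

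The model of [1] contains a way around it. Clients care about the model's loss on the true population. Deploying a model therefore pays them an amount that depends on the ground truth, although nobody observes that amount. We use this to let one client bet that another client's report is biased. The real side of the bet is paid through the model, and the reported side is paid in money. Our results are as follows.

- **One round (Theorem 1).** In every equilibrium, the social cost is within $\delta$ of the best unbiased noise-adding profile. The server needs neither the data distribution nor the privacy costs.
- **Arbitrary protocols (Theorem 2).** Any protocol can be enforced in every equilibrium up to error $\delta$, with prices polynomial in $1/\delta$. It suffices that one client, with a small probability, has a small stake in the model and can disclose a little information cheaply.
- **Limits (Propositions 1 and 2).** If privacy costs outweigh all stakes, every mechanism has an equilibrium with no learning. If the loss does not identify the distribution, some protocol cannot be reproduced without a prior.

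To our knowledge, these are the first guarantees for unverified FL that cover all equilibria and all deviations without a prior or a trusted source.

Several ingredients come from earlier work. Pei and Strulovici [11] use one agent's state-dependent preferences for full implementation, in a known model and for decision rules aligned with that agent. Rare dictatorship is due to Abreu and Matsushima [12]. Secret roles are used by Rahman and Obara [13] and Rahman [14] to support one good equilibrium. Constraining the distribution of reports follows Jackson and Sonnenschein [15]. Our judges act as discriminators in the sense of [16], an idea applied to sample elicitation in [17]. What is new is the bet against an unobserved sample, and the chain of tests that extends it to a whole protocol.

Section II gives the model. Sections III and IV treat one aggregation round and arbitrary protocols. Section V concludes, and all proofs are in the Appendix.

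## II. System Model and Problem Formulation

### A. Preliminaries

**Federated Learning.** There are $N\ge3$ clients and a finite set $Z$ of records. The population distribution $\theta\in\Delta(Z)$ is drawn from a prior $\pi$, which the clients know and the server does not. Given $\theta$, client $i$ holds a dataset $x_i\in X=Z^n$, and all records are i.i.d. from $\theta$. Heterogeneous clients are covered by taking $n=1$ and calling an entire local dataset a record. For a function $u$ of a record or a dataset, $\bar u(\theta)$ denotes its mean given $\theta$.

A model $w$ has loss $\ell(w,z)\in[0,1]$ on record $z$. Its training loss is the excess risk
$$\mathcal L(w,\theta)=\sup_{w'}\sum_z\theta(z)\,[\ell(w,z)-\ell(w',z)].$$
We assume neither convexity nor smoothness.

**Differential Privacy.** Each client has a finite dialogue with the server. A *randomizer* $Q$ is any rule that generates his replies from his dataset and the dialogue so far. Let $Q(\tau|x)$ be the probability that, holding $x$ and receiving the server messages in a dialogue $\tau$, he gives the replies in $\tau$. Let $\varepsilon(Q)\in[0,\infty]$ be the least $\varepsilon$ such that $Q(\tau|x)\le e^\varepsilon Q(\tau|x')$ for all $\tau,x,x'$.

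Client $i$ has a private type $\alpha_i$ from a finite set. Types are independent of each other, of $\theta$ and of the data. A type determines a *stake* $\lambda_i\in[0,1]$ and a privacy cost $C_i(\alpha_i,Q,\tau)\ge0$.

**Assumption 1.** The server knows $\nu\in(0,1]$ and $\kappa\ge1$ such that all stakes are multiples of $\nu$ and $C_i\le\kappa(\varepsilon(Q)+\varepsilon(Q)^2)$.

**Definition 1 (Engaged Type).** A type is *engaged* if $\lambda_i>0$ and $C_i\le\kappa\,\varepsilon(Q)^2$ for all $Q$ and $\tau$.

The quadratic bound holds for costs linear in the concentrated-DP parameter [18]. It also holds for the cost $\alpha_i\varepsilon$ of [1], when $\varepsilon$ is the least value at which $Q$ is $(\varepsilon,\delta_0)$-DP for a fixed $\delta_0>0$. Indeed, that value is zero if $\varepsilon(Q)\le\delta_0$ and at most $\varepsilon(Q)$ otherwise, so $\kappa=1/\delta_0$ works. Record-level versions of these costs are smaller and are covered too.

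### B. Our Mechanism Design at the Server

The interaction has two stages.

- In Stage I, the server commits to a mechanism. It draws a role for each client from a finite set, and tells each client only his own role.
- In Stage II, each client chooses a randomizer, possibly at random, based on his type and role. The dialogues take place. The server then deploys a model $w$ and charges prices $P_i$.

As in [1], every client bears the loss of the deployed model. His expected costs without and with pricing are
$$J_i=\mathbb E[\lambda_i\mathcal L(w,\theta)+C_i],\qquad \bar J_i=J_i+\mathbb E P_i.$$
The social cost is $SC=\sum_iJ_i$. A mechanism is *budget balanced* if $\sum_iP_i=0$ in every realization. An *equilibrium* is a Bayesian Nash equilibrium in which clients randomize independently.

**Lemma 1.** *Suppose each privacy cost is lower semicontinuous in $Q$, and is either bounded or independent of $\tau$. Then every mechanism has an equilibrium.*

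A *protocol* $\Pi$ is a finite interactive learning algorithm together with a prescribed randomizer $Q_i^*$ for each client and type, with finite privacy costs. It may collect types, assign personalized noise levels and run any number of rounds. Let $J_i(\Pi)$ and $SC(\Pi)$ be the costs when all clients obey it.

**Definition 2 (Price of Anarchy).** For a given prior and type distribution, let $OPT=\inf_\Pi SC(\Pi)$. The PoA of a mechanism is the supremum of $SC/OPT$ over its equilibria.

The benchmark $OPT$ grants the server verified data, verified noise and truthful types.

## III. Game Analysis and Mechanism Design for One Aggregation Round

### A. Limits of Pricing

We first show why some client must be willing to trade a little privacy for accuracy.

**Proposition 1.** *Suppose every type has $\lambda_i=0$ or $C_i\ge\lambda_i\varepsilon(Q)$ for all $Q$ and $\tau$. Then every mechanism, with any number of rounds, has an equilibrium in which the model is independent of the data.*

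This adapts an argument of [11] to privacy costs. It applies however large the prices are.

### B. Pricing Mechanism for Achieving Social Optimum

In this subsection, client $i$ computes a local parameter $a(x_i)\in\mathbb R^d$ and uploads $y_i$ from a finite set $Y\subset\mathbb R^d$. Local parameters and uploads have norm at most $B$, where $B\ge1$. The training loss is $\|w-\mu\|^2$, where $\mu=\bar a(\theta)$. The server aggregates with fixed weights $\rho_i\ge0$ that sum to one.

Call a profile of upload strategies *unbiased* if $\mathbb E[y_i|\theta]=\mu$ for every $i$, where the expectation also averages over the type. This includes bounded zero-mean noise of any shape and any type-dependent level. The social cost of such a profile is evaluated at $w=\sum_i\rho_iy_i$.

**Definition 3 (Pricing Mechanism for One Round).** Fix a small $t>0$.

- With probability $1-Nt$, everyone uploads and the server deploys $\sum_i\rho_iy_i$. Client $i$ pays $\beta_i\|y_i\|^2$, shared equally among the others, where $\beta_i=\rho_i^2\sum_{j\ne i}\mathbb E\lambda_j$.
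- For each $i$, with probability $t$, client $i$ is tested. He is asked to upload as usual and is not told of the test. A *corrector* is told $i$ but not $y_i$, and chooses a signed coordinate vector $v\in\{\pm e_1,\dots,\pm e_d\}$. The corrector is client 1, or client 2 if $i=1$. The server deploys $y_i+v$, and a third client pays client $i$ the amount $t^{-5}\langle v,y_i\rangle$.

**Theorem 1.** *Suppose clients 1 and 2 always have positive stakes, and each is engaged with probability at least $\nu$. Fix $\bar c$ and $\delta\in(0,1)$, and let $t=\delta/K_1$ for a suitable $K_1$ polynomial in $N,d,B,\kappa,1/\nu,\bar c$. The mechanism in Definition 3 is budget balanced. For every prior, every equilibrium satisfies*
$$SC\le SC^*+\delta,$$
*where $SC^*$ is the social cost of any unbiased profile whose expected privacy costs are at most $\bar c$ per client.*

The corrector is not paid. He wants a good model, so he points $v$ against any bias in $y_i$, and client $i$ then loses money until the bias is nearly gone. Once uploads are unbiased, the term $\beta_i\|y_i\|^2$ charges the expected externality [19] of the noise. Each client therefore selects the socially best randomizer himself, and no type is reported.

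## IV. Game Analysis and Mechanism Design for Arbitrary Protocols

We now return to the general loss $\ell$. Let
$$\mathcal V=\operatorname{span}\{\ell(w,\cdot)-\ell(w',\cdot)\}\subseteq\mathbb R^Z.$$

**Assumption 2.** Client 1 is engaged with probability at least $\nu$, and $\mathcal V$ contains the constant functions.

The second condition says that the server can worsen a model by a known amount. With square loss, for example, a fair lottery between the constant predictors $\pm c$ is worse than the predictor $0$ by exactly $c^2$.

We call the loss *identifying* if $\mathcal V=\mathbb R^Z$. Log loss over an open set of distributions is identifying. So is cross-entropy over an open set of conditional label distributions. In both cases, no nonzero linear combination of the log-probabilities is constant on an open set.

### A. Pricing Mechanism Design in Stage I

Choose finitely many models whose loss vectors have the same affine hull as the set of all loss vectors. Their barycenter lies in the relative interior of their convex hull. Hence there is $\gamma\in(0,1]$ such that each $f\in\mathcal V$ with $\|f\|_\infty\le2$ has a lottery $w_f$ over these models with
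$$\mathbb E\,\ell(w_f,z)=\mathbb E\,\ell(w_0,z)+\gamma f(z)\quad\text{for all }z.\tag{1}$$
Deploying $w_f$ thus charges a client $\lambda_i\gamma\bar f(\theta)$, relative to $w_0$, although the server does not know $\theta$. Fix a basis $\phi_1,\dots,\phi_m$ of $\mathcal V$ with values in $[0,1]$. If the loss is identifying, use the indicators of the records.

In a *comparison of size $\Gamma$*, the server holds a real item and a reference item, and draws a uniform sign $\zeta$. It shows a *judge* the real item if $\zeta=1$ and the reference item otherwise. The judge replies with a sign $\sigma$, and the examined client pays him $\Gamma\zeta\sigma$.

**Definition 4 (Pricing Mechanism for a Protocol $\Pi$).** For a small $t>0$, set
$$M=t^{-2},\qquad H=t^{-25},\qquad p=t^{26}.$$
Each of the following $N+3$ tests occurs with probability $p$. Otherwise the server performs the *regular run*: it executes $\Pi$ with all clients as *participants* and charges nothing.

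1. **Anchor test.** Client 2, the *sampler*, reports one record $z'$. Without seeing it, client 1, the *anchor*, reports a multiple $\hat\lambda\in[0,1]$ of $\nu$, an index $r\le m$ and a sign $\sigma$. If $\hat\lambda=0$, the server resets $\sigma$ to $0$. It deploys $w_f$ with $f=-\hat\lambda+\frac\nu4\sigma\phi_r$. Client 3 receives
$$\gamma\Big(\frac{\hat\lambda^2}{2}-\frac\nu4\hat\lambda\sigma\phi_r(z')\Big)\ \text{ from the anchor},\qquad H\sigma\phi_r(z')\ \text{ from the sampler}.$$

2. **Dataset tests, one for each $j\in\{1,3\}$.** Client $j$, a *witness*, reports a dataset $(z_1,\dots,z_n)$, and the sampler reports $z'$. The server draws $k$ uniformly from $\{1,\dots,n\}$. The witness is examined in a comparison of size $H$, with real item $(z_1,\dots,z_k)$ and reference item $(z_1,\dots,z_{k-1},z')$. The other client in $\{1,3\}$ is the judge.

3. **Rehearsals, one for each client $i$.** The server executes $\Pi$ with $i$ as a participant and obedient simulated clients in all other seats. Their types follow the type distribution. Their $(N-1)n$ records are generated by choosing a histogram uniformly and ordering it at random. The real item is the complete transcript. The reference item is an independent transcript made in the same way, except that $i$ is also simulated, using the dataset reported by a witness. Client $i$ is examined in a comparison of size $M/p$. The witness is client 1, or client 3 if $i=1$. The judge is client 2, or client 3 if $i=2$.

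In tests 2 and 3 the server deploys a fixed model. A judge is told which test he judges. Participants, witnesses and the sampler are told only their role.

All payments pass between clients, so the budget balances. The type distribution is needed only if $\Pi$ prescribes type-dependent behavior.

### B. Clients' Equilibrium Strategies in Stage II

Suppose the privacy costs prescribed by $\Pi$ never exceed $\bar c$. From now on, constants in $O(\cdot)$ depend only on $N,n,|Z|,\ell,\kappa,\nu,\bar c$. They do not depend on the prior, the equilibrium, or the number of rounds and messages of $\Pi$.

Fix an equilibrium, and let $\theta'$ be the law of the sampler's report given $\theta$.

**Lemma 2.** *$\mathbb E\sum_r\big(\bar\phi_r(\theta')-\bar\phi_r(\theta)\big)^2=O(t^{12})$.*

We treat two cases together, using a channel $R$ from $Z$ to $Z$.

- **Case (a).** The loss is identifying. Here $R$ is the identity.
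- **Case (b).** We have $n=1$, and no privacy cost increases when a client first passes his record through a channel. This holds for the usual client-level notions of privacy. Here $R$ is the sampler's equilibrium channel, averaged over his type and mixing.

Let $\theta_R$ be the image of $\theta$ under $R$. Lemma 2 in case (a), and the equality $\theta'=\theta_R$ in case (b), give
$$D_1:=\mathbb E\|\theta'-\theta_R\|_1=O(t^6).\tag{2}$$

**Lemma 3.** *For either witness, the law $P_n$ of his report given $\theta$ satisfies $D_2:=\mathbb E\|P_n-\theta_R^{\otimes n}\|_1=O(t^3)$.*

Let $Q_i^\circ$ apply $R$ to each record and then follow $Q_i^*$. Let $\Pi^\circ$ be the protocol that prescribes these randomizers. In case (a), $\Pi^\circ=\Pi$.

**Lemma 4.** *The joint law of $\theta$ and the transcript of the regular run is within total variation distance $O(t)$ of its law under $\Pi^\circ$. If client $i$ alone switches to $Q_i^\circ$, the same holds for the joint law of $\theta$, $\alpha_i$ and the transcript.*

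### C. Enforcement and Price of Anarchy

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. Take $t=\delta/K_2$, where $K_2$ depends only on $N,n,|Z|,\ell,\kappa,\nu,\bar c$. The mechanism in Definition 4 is budget balanced, has prices $O(\delta^{-28})$, and performs the regular run with probability at least $1-\delta$. For every prior and every equilibrium, the following hold.*

*(a) In case (a), the joint law of $\theta$ and the transcript of the regular run is within total variation distance $\delta$ of the obedient law. Moreover,*
$$\bar J_i\le J_i(\Pi)+\delta\ \text{ for every } i,\qquad SC\le SC(\Pi)+\delta.$$

*(b) In case (b), $SC\le\sup_\theta SC(\Pi\,|\,\theta)+\delta$, where $SC(\Pi\,|\,\theta)$ is the obedient social cost when the population is $\theta$.*

Apply part (a) to a protocol within $\delta$ of $OPT$. Whenever $OPT>0$, this gives
$$PoA\le1+2\delta/OPT.$$
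Choosing the best protocol may require the prior, but enforcing it does not. Part (a) also preserves ex-ante participation: a client who gains more than $\delta$ from obedient training still gains under the mechanism. Part (b) shows that distribution-free guarantees survive even when the loss is not identifying.

The next result shows that, under Assumption 2, the condition on the loss in part (a) is necessary as well as sufficient.

**Proposition 2.** *Suppose $\mathcal V$ contains the constants and $\mathcal V\ne\mathbb R^Z$. There are populations $\theta_0,\theta_1$ with disjoint supports such that every mechanism has a data-independent profile that is an equilibrium under both point-mass priors.*

That profile produces the same transcript law under both priors. An obedient randomized response on membership in the support of $\theta_0$ produces different laws. Thus no prior-free mechanism reproduces that protocol in every equilibrium.

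## V. Conclusion

Prices can regulate unverified noise in every equilibrium, for arbitrary deviations and arbitrary protocols. The ground truth that the server lacks is supplied by one client's interest in the deployed model.

The guarantees assume risk-neutral clients who bear the loss of that model and neither collude nor share randomness. A witness discloses almost raw data with a small probability, and this cost is included in our bounds. The constants in Theorem 2 grow exponentially with the dataset size, and we have not optimized the exponent 28. Theorem 1 has polynomial constants. Obtaining comparable prices for multi-round training remains open.

## Appendix

We repeatedly use the following deviation. For $u:X\to[-1,1]$ and $s\in[0,\frac12]$, a client reports a sign with mean $s\,u(x)$. This randomizer has
$$\varepsilon\le\ln\frac{1+s}{1-s}\le3s.\tag{3}$$
Given $\theta$, the sign has mean $s\,\bar u(\theta)$ and is independent of the other clients' reports. The function $u$ may depend on an index that he draws independently of his data, or on an item shown to him. By Assumption 1, data-independent replies have zero privacy cost.

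### A. Proofs of Lemma 1 and Propositions 1 and 2

*Lemma 1.* The arrays $Q(\tau|x)$ form a compact polytope, so mixed strategies form a weakly compact convex set. A client's expected cost is affine in his own strategy and jointly lower semicontinuous. For a fixed own strategy, it is continuous in the others' strategies. The best-reply correspondence therefore has nonempty convex values and a closed graph. Such a correspondence on a compact convex subset of a locally convex space has a fixed point [20]. ∎

*Proposition 1.* Restrict all clients to data-independent replies, and take an equilibrium of this finite game. Suppose client $i$ deviates to $Q$ in some role. Let $\tilde Q$ run $Q$ on an independent dataset drawn from the marginal law of $x_i$. Then $\tilde Q$ is data independent, so it is not profitable.

The other clients' replies are independent of $(\theta,x_i)$. Hence $Q$ and $\tilde Q$ give the same transcript law and the same expected price. Given $\theta$, their transcript laws differ in total variation by at most $1-e^{-\varepsilon(Q)}\le\varepsilon(Q)$. So $Q$ saves at most $\lambda_i\varepsilon(Q)$ in training cost, and nothing if $\lambda_i=0$. Its privacy cost is at least this saving. ∎

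*Proposition 2.* Take $h\ne0$ orthogonal to $\mathcal V$. Since $\sum_zh(z)=0$, its positive and negative parts have equal mass. Normalize them to obtain $\theta_0$ and $\theta_1$. Then $\mathcal L(\cdot,\theta_0)=\mathcal L(\cdot,\theta_1)$, so the data-independent game is the same under both priors. Take one of its equilibria. Under a point-mass prior, any deviation can be reproduced at zero privacy cost by drawing an artificial dataset from the known population. So no deviation is profitable. ∎

### B. Proof of Theorem 1

Here all constants are polynomial in the parameters listed in the theorem. Fix an equilibrium and an unbiased comparison profile. Write
$$\xi_i=y_i-\mu,\qquad b_i(\theta)=\mathbb E[\xi_i|\theta],\qquad E_i=\mathbb E\|b_i\|^2\le4B^2.$$
Let $G_i=-\mathbb E\langle v,\xi_i\rangle$, computed in the test of $i$.

**The corrector detects bias.** Since $\|v\|=1$, a corrector of stake $\lambda$ minimizes $-2\lambda G+\mathbb EC$, where $G$ is $G_i$ conditional on his type. A uniform $v$ gives zero, so $G\ge0$ for all types.

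Let $u(x)=\mathbb E[y_i|x_i=x]-a(x)$, so that $\bar u=b_i$. The corrector can draw $k$ uniformly and send $\sigma e_k$, where $\sigma$ has mean $-s\,u_k(x)/(2B)$ on his own dataset $x$. This achieves $G=sE_i/(2Bd)$. By (3), an engaged type therefore has
$$G\ge\frac{sE_i}{2Bd}-\frac{9\kappa s^2}{2\nu}.$$
Take $s=\nu E_i/(18\kappa B^2d)\le\frac12$ and average over types. This gives
$$G_i\ge\frac{\nu^2E_i^2}{72\kappa B^3d^2}.\tag{4}$$

**Uploads are almost unbiased.** The test contributes $t^{-4}G_i-t^{-4}\mathbb E\langle v,\mu\rangle$ to the expected price of client $i$. The second term does not depend on his upload strategy. His other strategy-dependent costs are nonnegative. Switching to the comparison strategy makes $G_i=0$ and makes those other costs $O(1)$. So $G_i=O(t^4)$, and (4) gives $\sqrt{E_i}=O(t)$.

**Each client minimizes his share of the social cost.** Define
$$U_i=\rho_i^2\,\mathbb E\Big[\Big(\lambda_i+\sum_{j\ne i}\mathbb E\lambda_j\Big)\|\xi_i\|^2\Big]+\mathbb EC_i,$$
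where $C_i$ is the privacy cost of uploading. Let $U_i^*$ be its value in the comparison profile.

Expand $\mathbb E[\lambda_j\|\sum_i\rho_i\xi_i\|^2]$. In every cross term $\mathbb E[\lambda_j\langle\xi_i,\xi_k\rangle]$ with $i\ne k$, one index, say $k$, differs from $j$. By conditional independence the term equals $\mathbb E[\lambda_j\langle\xi_i,b_k\rangle]=O(t)$. This remains true if $j$ alone deviates. In the comparison profile the cross terms vanish, so $SC^*=\sum_iU_i^*$. We also have
$$\mathbb E\|y_i\|^2=\mathbb E\|\xi_i\|^2+2\mathbb E\langle b_i,\mu\rangle+\mathbb E\|\mu\|^2.$$

Hence, both in equilibrium and after the switch, the cost of client $i$ as an uploader is
$$(1-Nt)U_i+t\,\mathbb EC_i+t^{-4}G_i+O(t)$$
plus a term that does not depend on his strategy. Since $G_i\ge0$ in equilibrium,
$$(1-Nt)U_i+t\,\mathbb EC_i\le U_i^*+O(t).$$

Training losses in tests are at most $9B^2$. So is a corrector's expected privacy cost, since he could reply without his data. Summing over $i$ gives $SC\le SC^*+O(t)$. ∎

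### C. Proof of Lemma 2

Let $D_0\le m$ denote the quantity in the lemma. In the anchor test, set
$$G=\mathbb E\big[\sigma\big(\phi_r(z')-\bar\phi_r(\theta)\big)\big],$$
and let $G_\alpha$ be its value conditional on the anchor's type $\alpha$.

By (1), an anchor of stake $\lambda$ has, up to a constant, the cost
$$\gamma\,\mathbb Eh-\frac{\gamma\nu\lambda}{4}G_\alpha+\mathbb EC,\qquad h=\frac{(\hat\lambda-\lambda)^2}{2}-\frac\nu4(\hat\lambda-\lambda)\sigma\phi_r(z').$$
Since $|\hat\lambda-\lambda|$ is zero or at least $\nu$, we have $h\ge(\hat\lambda-\lambda)^2/4$. A true report of the stake gives $h=0$. With a uniform sign, it gives total cost zero.

If $\lambda=0$, it follows that $\hat\lambda=0$ almost surely, so $\sigma=0$ and $G_\alpha=0$. If $\lambda>0$, it follows that $G_\alpha\ge0$.

Let $u_r(x)$ be the sampler's mean value of $\phi_r(z')$ on dataset $x$, minus $\phi_r$ of the first record of $x$. Then $|u_r|\le1$ and $\bar u_r(\theta)=\bar\phi_r(\theta')-\bar\phi_r(\theta)$. An engaged anchor can report his true stake, a uniform $r$, and a sign with mean $s\,u_r(x_1)$. This achieves $G_\alpha=sD_0/m$. By (3), his equilibrium value satisfies
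$$G_\alpha\ge\frac{sD_0}{m}-c\,s^2,\qquad c=\frac{36\kappa}{\gamma\nu^2}.$$
Take $s=D_0/(2cm)\le\frac12$ and average over types:
$$G\ge\frac{\nu D_0^2}{4cm^2}.\tag{5}$$

Now consider the sampler, whose role has probability $3p$. His report affects neither the model nor any price of his outside the anchor test. The term $\mathbb E[\sigma\bar\phi_r(\theta)]$ does not depend on his strategy. He therefore minimizes $HG+3\,\mathbb EC$.

He can report his first record with probability $1-1/H$ and a uniform record otherwise. This gives $G\le1/H$ and $\varepsilon\le\ln(|Z|H)$. So in equilibrium $G=O(\ln^2H/H)=O(t^{24})$, and (5) finishes the proof. ∎

### D. Proof of Lemma 3

We first record two facts about a comparison of size $\Gamma$. Let $P$ and $P'$ be the laws of the real and reference items given $\theta$. In all our tests, the items are independent of the judge's data and type given $\theta$. The judge's advantage $A=\mathbb E[\zeta\sigma]$ therefore satisfies
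$$A=\frac12\,\mathbb E\sum_\tau(P-P')(\tau)\,\mathbb E[\sigma|\theta,\tau]\le\frac12\,\mathbb E\|P-P'\|_1.\tag{6}$$
Given any functions $u_\tau:X\to[-1,1]$, the judge can answer item $\tau$ with a sign of mean $u_\tau(x)/2$. This has $\varepsilon\le\ln3$ and costs at most $3\kappa$. So in equilibrium
$$A\ge\frac14\,\mathbb E\sum_\tau(P-P')(\tau)\,\bar u_\tau(\theta)-\frac{3\kappa}{\Gamma}.\tag{7}$$

Consider a dataset test. Let $P_k$ be the law of $(z_1,\dots,z_k)$ given $\theta$, and put $\Delta_k=P_k-\theta_R^{\otimes k}$, with $\Delta_0=0$. For $\tau\in Z^k$, let $u_\tau(x)$ be the probability that the witness's report begins with $\tau$ when he holds $x$, minus the probability that $R$ maps the first $k$ records of $x$ to $\tau$. Then $|u_\tau|\le1$ and $\bar u_\tau=\Delta_k(\tau)$.

On items of length $k$,
$$n(P-P')=\Delta_k-\Delta_{k-1}\otimes\theta_R-P_{k-1}\otimes(\theta'-\theta_R).$$
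Since $\|\theta_R\|_2\le1$ and $\|\Delta_k\|_\infty\le1$, the inner product of the right side with $\Delta_k$ is at least
$$\tfrac12\big(\|\Delta_k\|_2^2-\|\Delta_{k-1}\|_2^2\big)-\|\theta'-\theta_R\|_1.$$
The sum over $k$ telescopes, and (7) gives
$$A\ge\frac{\mathbb E\|\Delta_n\|_2^2}{8n}-\frac{D_1}{4}-\frac{3\kappa}{H}.\tag{8}$$

The witness role has probability at most $Np$. Apart from privacy, his report affects his cost only through the term $pHA$. He can apply $R$ to each record with probability $1-1/H$, and send a uniform dataset otherwise. This has $\varepsilon\le\ln(|X|H)$, and by (6) it gives $A\le D_1/2+1/H$. So in equilibrium
$$A\le D_1/2+O(\ln^2H/H).$$
With (2) and (8), we obtain $\mathbb E\|\Delta_n\|_2^2=O(t^6)$. Cauchy–Schwarz gives $D_2=O(t^3)$. ∎

### E. Proof of Lemma 4

Let $\tau$ be a complete transcript of $\Pi$, including the model. Let $S(\tau)$ be the product of the server's probabilities along it. Write $Q_j(\tau|x)$ for the equilibrium strategy of participant $j$, averaged over his type and mixing. Average $Q_j^*$ and $Q_j^\circ$ over types in the same way. Let $q_j(\tau)$ and $q_j^\circ(\tau)$ be the means of $Q_j$ and $Q_j^\circ$ given $\theta$.

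Given $\theta$, the regular run has law $S\prod_jq_j$, and $\Pi^\circ$ has law $S\prod_jq_j^\circ$.

Let $\eta$ be the law of the simulated records in a rehearsal, and define
$$\omega_i(\tau)=S(\tau)\sum_{x_{-i}}\eta(x_{-i})\prod_{j\ne i}Q_j^*(\tau|x_j).$$
Let $K$ be the number of histograms of $(N-1)n$ records. Under any i.i.d. law, sequences with the same histogram are equally likely, so that law is at most $K\eta$ pointwise. (This is the classical form of the postselection bound [21].) Therefore
$$S\prod_{j\ne i}q_j^\circ\le K\omega_i.\tag{9}$$

**Each participant passes his rehearsal.** In the rehearsal of $i$, the real item has law $P=\omega_iq_i$. By data processing, the reference law satisfies $\mathbb E\|P'-\omega_iq_i^\circ\|_1\le D_2$, where $D_2$ refers to the witness used. Put
$$g_\tau(x)=\omega_i(\tau)\big(Q_i(\tau|x)-Q_i^\circ(\tau|x)\big),\qquad m_\tau=\max_x|g_\tau(x)|,\qquad D_{3,i}=\mathbb E\sum_\tau|\bar g_\tau|.$$
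For each $x$, the vector $(g_\tau(x))_\tau$ is a difference of two probability distributions. Hence $\sum_\tau m_\tau\le2|X|$.

Apply (7) with $u_\tau=g_\tau/m_\tau$, taking $u_\tau=0$ and omitting the term when $m_\tau=0$. By Cauchy–Schwarz, the judge's advantage $A_i$ satisfies
$$4A_i+D_2+\frac{12\kappa}{M}\ \ge\ \mathbb E\sum_\tau\frac{\bar g_\tau^{\,2}}{m_\tau}\ \ge\ \frac{D_{3,i}^2}{2|X|}.\tag{10}$$

The rehearsal adds $MA_i$ to the participant's expected price, and his other costs in this role are nonnegative. If he switches to $Q_i^\circ$, those other costs total at most $1+\bar c$, and (6) bounds the advantage by $D_2/2$. So in equilibrium
$$A_i\le\frac{1+\bar c}{M}+\frac{D_2}{2}=O(t^2).$$
By (10), $D_{3,i}=O(t)$.

**Separate rehearsals control the joint run.** For nonnegative numbers,
$$\prod_jq_j^\circ-\prod_jq_j\ \le\ \prod_jq_j^\circ-\prod_j\min(q_j,q_j^\circ)\ \le\ \sum_i|q_i-q_i^\circ|\prod_{j\ne i}q_j^\circ.$$
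Multiply by $S$, take positive parts, sum over $\tau$ and average over $\theta$. By (9), the total variation distance is at most $K\sum_iD_{3,i}=O(t)$.

For the second claim, apply the same inequality to the product over $j\ne i$. Multiply it by $S$ and by the type-specific version of $q_i^\circ$, and average over $\alpha_i$. The same bound results. ∎

### F. Proof of Theorem 2

The largest price is $O(M/p)=O(t^{-28})$, and the tests have total probability $(N+3)p$.

Fix a client $i$. His equilibrium cost in the participant role is at most his cost after switching to $Q_i^\circ$. After the switch, Lemma 4 bounds the contribution of the regular run by $J_i(\Pi^\circ)+O(t)$. The rehearsal contributes at most $p(1+\bar c)+MD_2/2=O(t)$.

His other roles, including idle ones, have total probability $O(p)$. In each he can reply without using his data. His training cost is then at most 1, and his price is at most $H+1$ in absolute value. The only exception is judging a rehearsal, where a uniform sign has expected price zero. So these roles contribute at most $O(pH)=O(t)$. Since prices sum to zero,
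$$\bar J_i\le J_i(\Pi^\circ)+O(t),\qquad SC\le SC(\Pi^\circ)+O(t).\tag{11}$$

In case (a), $\Pi^\circ=\Pi$, so Lemma 4 and (11) give the claims.

In case (b), running $\Pi^\circ$ on population $\theta$ gives the same transcript law as running $\Pi$ on $\theta'$, with no larger privacy costs. Every difference $\ell(w,\cdot)-\ell(w',\cdot)$ has uniformly bounded coordinates in the basis $\phi$. Lemma 2 therefore gives
$$\mathbb E\sup_w|\mathcal L(w,\theta)-\mathcal L(w,\theta')|=O(t^6).$$
Hence $SC(\Pi^\circ)\le\mathbb E\,SC(\Pi\,|\,\theta')+O(t^6)$, and (11) gives the claim. Choosing $K_2$ large enough completes the proof. ∎
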